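# Clustering a List for Simpler Network Simplex Pivots

Claude

*Autonomous unpublished manuscript*

Eppstein proved that the network simplex algorithm for minimum-cost flow on $m$ arcs can select and perform a pivot under Dantzig's rule in $O(\sqrt m)$ time. We give a short, self-contained proof of this theorem that uses no degree reduction, topology trees, balanced search trees, or dynamic trees. One data structure for lists, kept in shape by an averaging argument, maintains both the reduced costs and the flow. The bound is deterministic and holds for every pivot, with unit-cost arithmetic, after $O(m)$ preprocessing of a given initial basis. The same structure executes dual pivots within the same bound.

**Keywords:** network simplex; minimum-cost flow; pivot rules; Euler tours

## 1. INTRODUCTION

One pivot of the network simplex algorithm can change the reduced costs of most arcs of a network. Eppstein [5] showed that the arc chosen by Dantzig's rule can nevertheless be maintained in $O(\sqrt m)$ time per pivot.

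His proof first reduces the network to maximum degree three. It then builds Frederickson's restricted partitions, multilevel partitions, and 2-dimensional topology trees [7, 8] on the basis tree, and augments them with path costs between reference points. The size bounds and update algorithms for these structures are quoted from [8]. For the leaving arc, the proof cites the dynamic trees of Sleator and Tarjan [13], and remarks that the partition could be used instead.

In this paper, we prove the same theorem from first principles, by clustering a list instead of a tree.

### 1.1. Network Simplex Methods

We recall the standard setting [1]. The network has $m\ge1$ arcs, each with a cost and a possibly infinite capacity. We assume that it is connected.¹ A *basis* $(T,L,U)$ divides the arcs into a spanning tree $T$, a set $L$ of empty arcs, and a set $U$ of full arcs. The vertex supplies then determine the flow on $T$. In the primal algorithm, this flow is feasible.

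Each arc gives two *darts*, one forward and one backward. We write $\bar d$ for the reverse of dart $d$. The cost $c(d)$ of a forward dart is that of its arc, and $c(\bar d)=-c(d)$. The *residual capacity* $r(d)$ is the unused capacity of the arc if $d$ is forward, and its flow if $d$ is backward. Both darts of an arc in $T$ are *tree darts*. We call the forward darts of $L$ and the backward darts of $U$ *open*.

The *circuit* of a nontree dart $d$ from $u$ to $v$ consists of $d$ and the tree path from $v$ to $u$. Let $\gamma(d)$ be its cost. If vertex potentials $\pi$ make the *reduced cost*

$$c(d)+\pi(\operatorname{tail} d)-\pi(\operatorname{head} d)$$

vanish on all tree darts, then, by telescoping, the reduced cost of every nontree dart $d$ is $\gamma(d)$.

*Dantzig's rule* selects an open dart $e$ minimizing $\gamma(e)$. If no open dart has $\gamma(e)<0$, the flow is optimal. Otherwise, the pivot sends flow around the circuit of $e$ until some dart $f$ of the circuit has residual capacity zero. If $f=e$, its arc moves between $L$ and $U$. If not, the arc of $e$ replaces the arc of $f$ in the tree, and we write $T-f+e$ for the result.

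Euler tours have been used for this and related problems before. Tarjan [14] applied them to other versions of the network simplex algorithm. The work closest to ours, apart from [5], is that of Xu and Ding [15]. They implement Dantzig's rule for optimal transport on $n$ vertices with an Euler tour and a 2-dimensional skip list. Their method is randomized, with expected time $O(n)$ per pivot and space $O(n^2)$, so its time bound matches Eppstein's only for dense networks.

Tours cut into chunks, with information kept for pairs of chunks, appear in dynamic connectivity [11], dynamic minimum spanning forests [12], and Anari's structure for sampling crossing chords [2]. The last two place a balanced tree above the chunks, and exceed the square root by factors of $O(\sqrt{\log m})$ and $O(\log m)$, respectively.

### 1.2. New Results

We reprove the main theorem of [5] as Theorem 1, and its dual counterpart [5, Theorem 3] as Theorem 2. Additions, subtractions, and comparisons take unit time. We do not revisit the results of [5] on other pivot rules or generalized flow. The simplification has three sources.

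First, our clusters have no minimum size and no maximality condition. We bound only the number of clusters in each level and the number of children of each cluster. Cutting the list cannot violate the second bound. The first is restored by merging the lightest pair of neighboring siblings, which changes no other level.

Second, for each pair of clusters we store only the name of the best dart between them. Once the list has been cut in the right places, a change of potentials leaves all these names correct. No path costs or deferred updates pass through the hierarchy.

Third, on a tour of the tree, sending flow around a circuit is the same list operation as changing potentials across a cut. A second copy of the structure therefore finds the leaving arc and maintains the flow.

Several ingredients are borrowed. Tables indexed by pairs of clusters in the same level are due to Frederickson [7], and their use for pivoting is due to Eppstein. The cross-trees of Grossi and Italiano [10] are a related structure for ordered sets. Paying for a split by merging two light neighbors is familiar, for a single level, from histogram maintenance [9]. Our tour is the one studied by Bernardi [3], and its properties in Lemma 3 are standard (compare [6] for planar graphs). We use none of these works as a black box.

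## 2. CLUSTERING

This section concerns only lists. Let $W$ be a list of $N\ge2$ distinct items, matched in fixed pairs $\{d,\bar d\}$. Each item has a *key*, which is a real number or $\infty$. Adding a real number to $\infty$ leaves it unchanged.

For sets $X$ and $Y$ of items, say that $d$ *goes from $X$ to $Y$* if $d\in X$ and $\bar d\in Y$. Let $\operatorname{best}(X,Y)$ be the item of least key going from $X$ to $Y$, or nil if there is none. Ties are broken by a fixed numbering of the items.

A *segment* is a nonempty contiguous part of $W$. Each of its ends is specified as an end of $W$ or as the gap just before or after a given item. We need four operations, in which $I$ and $J$ are segments and $\delta$ is real:

- $\mathrm{Best}(I,J)$ returns $\operatorname{best}(I,J)$.
- $\mathrm{Shift}(I,\delta)$ adds $\delta$ to the keys of the items going from $I$ to $W\setminus I$, and subtracts $\delta$ from the keys of those going from $W\setminus I$ to $I$.
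- $\mathrm{Exchange}(I,J)$ makes two disjoint segments trade places.
- $\mathrm{Set}(d,x)$ changes the key of $d$ to $x$.

Let $s=2^h$ be the least power of two with $s^2\ge N$. Thus $h\ge1$ and $s<2\sqrt N$.

**Definition 1.** *A* hierarchy *is a sequence of partitions of $W$ into segments, called levels $0,1,\dots,h+1$, such that each level refines the preceding one and level $h+1$ consists of the single items. The segments are called* clusters. *The* children *of a cluster are the clusters of the next level that it contains.*

**Definition 2.** *A hierarchy is* tidy *if*

1. *each level $i\le h$ has at most $2^i$ clusters, and*
2. *each cluster has at most $8$ children if its level is less than $h$, and at most $4s$ children if its level is $h$.*

We obtain a tidy hierarchy by chopping $W$ from left to right, for each $i\le h$, into segments of length $s^2/2^i$. The last segment may be shorter.

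To *cut* at a gap of $W$, we split in two every cluster that spans the gap. To *merge* two consecutive clusters with the same parent, or two consecutive clusters of level 0, we replace them by their union. Both actions turn a hierarchy into a hierarchy.

**Lemma 1.** *Suppose that we cut a tidy hierarchy at up to four gaps and reorder the resulting clusters of level $0$ arbitrarily. Then condition 2 still holds, and each level $i\le h$ has at most $2^i+4$ clusters. The hierarchy can be made tidy again by at most four merges per level.*

**Proof.** A cut splits at most one cluster in each level. Each half of a split cluster receives at most one piece of each former child, so it has no more children than the whole had. Reordering changes none of these counts. This proves the first assertion.

Now merge all of level 0 into one cluster, which has at most $2+4$ children. Then, for $i=1,\dots,h$ in turn, apply the following rule:

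> While level $i$ has more than $2^i$ clusters, merge the two consecutive siblings in it that have the fewest children in total.

The rule applies at most four times per level and establishes condition 1. A merge takes one child away from the parent, so we need only check condition 2 for the merged cluster.

When the rule applies, level $i$ has at least $2^i+1$ clusters, with at most $2^{i-1}$ parents. Hence there are at least $q=2^{i-1}+1$ pairs of consecutive siblings. Each cluster belongs to at most two of these pairs. If level $i+1$ has $M$ clusters, the chosen pair therefore has at most $2M/q$ children. For $i<h$, we have $M\le2^{i+1}+4=4q$, giving at most $8$ children. For $i=h$, we have $M=N\le s^2$ and $q>s/2$, giving at most $4s$. ∎

**Lemma 2.** *With $O(N)$ preprocessing time and space, we can read any key in constant time and perform each of the four operations in $O(\sqrt N)$ worst-case time.*

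**Proof.** We keep a tidy hierarchy. Each cluster records its parent, the ordered list of its children, and their number. Each level $i\le h$ has a square table containing $\operatorname{best}(X,Y)$ for all ordered pairs of its clusters, including $X=Y$. The table is indexed by $2^i+4$ reusable cluster names, so the total space is $O(s^2)=O(N)$.

*Keys.* Each item $d$ has a value $w(d)$, and each cluster $X$ of level $h$ has a real offset $p(X)$, initially zero. If $d$ goes from $X$ to $Y$ in level $h$, its key is

$$w(d)+p(X)-p(Y).\tag{1}$$

This can be read in constant time. Before splitting or merging a cluster $X$ of level $h$, we clear its offset: for each $d\in X$, we add $p(X)$ to $w(d)$ and subtract it from $w(\bar d)$, and then we set $p(X)=0$. This takes $O(s)$ time and changes no key. New clusters have offset zero.

*Tables.* To *refresh* a cluster $X$ of level $i$ is to recompute its row and column of the table.

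- If $i=h$, we set the row and column to nil and scan $X$. For each $d\in X$, we look up the cluster $Y$ containing $\bar d$. We record $d$ in entry $(X,Y)$ and $\bar d$ in entry $(Y,X)$ whenever they improve on the current entries. This takes $O(s)$ time.
- If $i<h$, each entry is the best of at most 64 entries for pairs of children. Provided that the table of level $i+1$ is up to date, the refresh takes $O(2^i)$ time.

We always refresh in order of decreasing level. Refreshing all clusters initializes the tables in time $O(\sum_{i\le h}4^i)=O(N)$. Refreshing $O(1)$ clusters per level takes time $O(\sum_{i\le h}2^i)=O(s)$. An entry depends only on its two sets of items and their keys. So, after cuts or merges, only the new clusters need to be refreshed.

*Operations.* For $\mathrm{Set}(d,x)$, we change $w(d)$ to make (1) equal $x$ and refresh the clusters containing $d$.

For the other three operations, we first cut at the ends of the given segments, at most four gaps in all, and refresh the new clusters. Each given segment is now a union of clusters in every level, and level 0 has at most five clusters.

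- $\mathrm{Best}(I,J)$ takes the best of the entries $(X,Y)$ of level 0 with $X\subseteq I$ and $Y\subseteq J$.
- $\mathrm{Shift}(I,\delta)$ adds $\delta$ to $p(X)$ for each cluster $X\subseteq I$ of level $h$. By (1), this has the required effect. For any two clusters of one level, all keys of items going from the first to the second change by the same amount, so every table entry remains correct.
- $\mathrm{Exchange}(I,J)$ reorders the clusters of level 0, which affects no key or table entry.

Finally, we make the merges of Lemma 1 and refresh the new clusters.

The clusters split by a cut are found by following parent pointers from an item beside the gap. A pair to merge in level $i$ is found by scanning that level in $O(2^i)$ time. Each split or merge takes $O(s)$ time in level $h$ and constant time elsewhere. There are $O(1)$ of them per level, so the whole operation takes $O(s)$ time. ∎

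## 3. DANTZIG'S RULE

We now express a pivot as a constant number of list operations. The items are the $N=2m$ darts, each paired with its reverse.

**Definition 3.** *A* tour *of $T$ is a list containing every dart once that describes a closed walk, as follows. When dart $d$ is read, the walk must be at the tail of $d$. It moves to the head of $d$ if $d$ is a tree dart, and otherwise stays where it is.*

Depth-first search of $T$ produces a tour in $O(m)$ time: list each tree dart as it is traversed, and each nontree dart on the first visit to its tail. Any rotation of a tour is a tour, and can be obtained by exchanging a prefix with the remaining suffix. In the next lemma, the sublists $P,Q,A,B,C,D$ may be empty.

**Lemma 3.** *Let $e$ be a nontree dart from $u$ to $v$, and let $W=\bar e\,P\,e\,Q$ be a tour of $T$.*

*(a) A tree dart lies on the circuit of $e$ if and only if it goes from $P$ to $Q$.*

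*(b) Let $f$ be such a dart, so that*

$$W=\bar e\;A\,f\;B\;e\;C\,\bar f\;D.\tag{2}$$

*Let $S$ be the component of $T-f$ containing the head of $f$. Then $u\in S$, $v\notin S$, and the darts with tails in $S$ are exactly those of $B\,e\,C\,\bar f$.*

*(c) Exchanging $Af$ with $C\bar f$ in (2) gives a tour of $T-f+e$.*

**Proof.** Let $f$ be any tree dart, from $x$ to $y$, and let $S$ be the component of $T-f$ containing $y$. The walk enters $S$ only at $f$ and leaves it only at $\bar f$. Since $P$ leads from $v$ to $u$ and $Q$ leads back, we have $f\in P$ and $\bar f\in Q$ exactly when $v\notin S$ and $u\in S$. This is also the condition for the tree path from $v$ to $u$ to use $f$, proving (a).

The darts read while the walk is in $S$ are those after $f$, up to and including $\bar f$. This proves (b).

For (c), the walks $A,B,C,D$ contain no dart of the two arcs being swapped, so they are unaffected by the swap. In the new tree, $e$ and $\bar e$ move, while $f$ and $\bar f$ stay at their tails. The new list therefore describes the closed walk

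$$v\xrightarrow{\bar e}u\xrightarrow{C}y\xrightarrow{\bar f}y\xrightarrow{B}u\xrightarrow{e}v\xrightarrow{A}x\xrightarrow{f}x\xrightarrow{D}v.\qquad∎$$

We store the same tour $W$ in two copies of the structure of Lemma 2, and apply every exchange to both.

- In the *cost list*, each open dart $d$ has key $\gamma(d)$.
- In the *capacity list*, each tree dart $d$ has key $r(d)$.

All other keys are $\infty$. We also label each arc by $T$, $L$, or $U$. The flow on a nontree arc is given by its label, and the flow on a tree arc is the capacity key of its backward dart. Either can be read in constant time.

A pivot proceeds as follows. Throughout, $r$ denotes residual capacity before the pivot.

1. Let $e=\mathrm{Best}(W,W)$ in the cost list, and let $\Delta$ be its key. If $\Delta\ge0$, stop: the flow is optimal.
2. Rotate the tour to the form $\bar e\,P\,e\,Q$.
3. Let $f=\mathrm{Best}(\bar eP,\,eQ)$ in the capacity list. This is not nil, since $\bar e$ goes from $\bar eP$ to $eQ$. Let $\rho$ be its key, and let $\theta=\min(\rho,r(e))$. If $\theta=\infty$, stop: the problem is unbounded.
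4. Apply $\mathrm{Shift}(\bar eP,-\theta)$ to the capacity list.
5. If $r(e)<\rho$, move the arc of $e$ between $L$ and $U$, set the cost keys of $e$ and $\bar e$ to $\infty$ and $-\Delta$, respectively, and end the pivot.
6. Write $W$ as in (2). Apply $\mathrm{Shift}(BeC\bar f,-\Delta)$ to the cost list, and then $\mathrm{Exchange}(Af,C\bar f)$ to both lists. Put the arc of $e$ in $T$. Put the arc of $f$ in $U$ if $f$ is forward, and in $L$ otherwise. Set the following keys:

| | $e$ | $\bar e$ | $f$ | $\bar f$ |
|---|---|---|---|---|
| cost list | $\infty$ | $\infty$ | $\infty$ | $-\Delta$ |
| capacity list | $r(e)-\theta$ | $r(\bar e)+\theta$ | $\infty$ | $\infty$ |

**Theorem 1.** *Given a feasible basis for a minimum-cost flow problem with $m$ arcs, the network simplex algorithm with Dantzig's rule can be implemented deterministically with $O(m)$ preprocessing time and space, and $O(\sqrt m)$ worst-case time per pivot. This time includes selecting the pivot, performing it, and updating all data structures.*

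**Proof.** The initial tour, flow, and potentials are found by traversing $T$, in $O(m)$ time. Each pivot makes a constant number of list operations, on segments delimited by $e,\bar e,f,\bar f$ and the ends of $W$. The bounds therefore follow from Lemma 2. It remains to check that the steps perform the pivot and leave the keys correct.

Step 1 is Dantzig's rule. By Lemma 3(a), $\rho$ is the least residual capacity of a tree dart on the circuit of $e$, or $\infty$ if there is no such dart. Thus $\theta$ is the amount of flow that the pivot must send. Again by Lemma 3(a), step 4 subtracts $\theta$ from the residual capacities of the tree darts on the circuit, adds $\theta$ to those of their reverses, and changes no other key.

In step 5, $e$ is the only bottleneck. The tree is unchanged, and $\bar e$ becomes open in place of $e$, with $\gamma(\bar e)=-\Delta$.

If we reach step 6, then $\rho=\theta$ is finite. So $f$ is a tree dart on the circuit, and it is now saturated. Take $S$ as in Lemma 3(b), and consider lowering the potentials of all vertices in $S$ by $\Delta$. This subtracts $\Delta$ from the reduced costs of darts leaving $S$ and adds $\Delta$ to those of darts entering $S$. By Lemma 3(b), that is exactly the effect of the shift.

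Since $e$ leaves $S$, its reduced cost becomes zero. The darts of $T-f$ keep reduced cost zero. The new potentials are therefore valid for $T-f+e$, and the shifted keys are the new circuit costs. The only newly open dart is $\bar f$. It leaves $S$, so its reduced cost changes from $0$ to $-\Delta$. The table thus gives the correct keys to the four darts whose status changes. Finally, by Lemma 3(c), both lists hold a tour of the new tree. ∎

The usual protection against cycling fits within the same bound. Fix a root, and suppose that the initial basis is *strongly feasible*: every tree dart pointing toward the root has positive residual capacity. Give every other vertex an additional infinitesimal supply $\varepsilon$, absorbed at the root. The basis remains feasible. Finite capacity keys now have the form $a+b\varepsilon$ and are compared lexicographically. Lemma 2 still applies, because it only adds, subtracts, and compares keys.

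On a tree arc with $t$ vertices below it, the coefficient of $\varepsilon$ is $t$ for the downward dart and $-t$ for the upward dart. For $e$, it is zero. These coefficients strictly decrease along the circuit, starting from its vertex nearest the root. The pivot therefore chooses the last bottleneck in this order, which is Cunningham's anticycling rule [1, 4].

## 4. DUAL NETWORK SIMPLEX

In the dual algorithm, every open dart has $\gamma\ge0$, but tree darts may have negative residual capacity. A pivot is specified by a tree dart $f$ with $r(f)<0$. For example, the most infeasible one is $\mathrm{Best}(W,W)$ in the capacity list.

To execute the pivot, we must find an open dart $g$ minimizing $\gamma(g)$ among those whose circuits contain $\bar f$. We then send $-r(f)$ units of flow around its circuit, and replace the arc of $f$ by that of $g$. If no such $g$ exists, the problem is infeasible.

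**Theorem 2.** *Given a dual feasible basis for a minimum-cost flow problem with $m$ arcs, and $O(m)$ preprocessing time and space, each dual network simplex pivot can be executed, and all data structures updated, deterministically in $O(\sqrt m)$ worst-case time.*

**Proof.** Keep the same two lists, and rotate the tour to the form $R\,\bar f\,R'f$. As in the proof of Lemma 3, the segment $R\bar f$ consists of the darts with tails in $S$, the component of $T-f$ containing the head of $f$. The circuit of a nontree dart contains $\bar f$ exactly when that dart enters $S$. Hence $g=\mathrm{Best}(R'f,R\bar f)$ in the cost list is the required dart, unless its key is $\infty$, in which case there is none.

Put $e=\bar g$, $\Delta=-\gamma(g)$, and $\theta=r(f)$. The circuit of $e$ has cost $\Delta$ and contains $f$, and the required change of flow is to send $\theta$ units around it. Perform steps 2, 4, and 6 with these values. Their verification in Theorem 1 used neither the signs of $\Delta$ and $\theta$ nor the fact that $e$ was open, so it applies here as well. ∎

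### Notes

1. Otherwise, discard isolated vertices, choose one vertex in each component, and identify the chosen vertices, adding their supplies. A spanning forest becomes a spanning tree with the same circuits and flows. Loops and parallel arcs need no special treatment.
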